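# Linear Convergence of the Regularization Algorithm for Strongly Monotone Lipschitz-Type Ky Fan Inequalities, with Exact Contraction Factors in Two Parameter Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularization algorithm for Ky Fan inequalities whose bifunction is convex and subdifferentiable in the second variable, strongly monotone with modulus $\tau$, and of Lipschitz type with constants $L_1,L_2$. Muu and Quoc proved linear convergence when $L_1<\tau$. We prove it for arbitrary constants and an explicit range of regularization parameters. The resulting iteration bound is asymptotically exact for this algorithm as $L_1L_2/\tau^2\to\infty$. When $\tau\le\min\{L_1,L_2\}$, the parameters guaranteeing convergence are exactly $0<\rho<\tau/(2L_1L_2)$, and the exact worst-case one-step factor for the squared distance is $1/(1+2\rho\tau-4\rho^2L_1L_2)$. When $L_1<\tau$ and $\rho<1/(2L_2)$, we strictly lower the factor of Muu and Quoc, and the new factor is exact provided $L_1\le L_2$ and $\tau^2\le2L_1L_2$. Applications to the extragradient and proximal point methods are given.

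**Keywords** Ky Fan inequality · Lipschitz-type condition · Linear convergence · Worst-case contraction factor · Extragradient method

## 1 Introduction

Given a closed convex subset $C$ of a real Hilbert space $\mathcal H$, with at least two points, and a bifunction $f:C\times C\to\mathbb R$, we deal with the Ky Fan inequality, or equilibrium problem [1, 2],

$$\text{(P)}\qquad\text{Find }x^*\in C\text{ such that }f(x^*,y)\ge0,\quad\text{for all }y\in C.$$

When $f(x,\cdot)$ is convex, a basic method for (P) is the regularization algorithm

$$x^{k+1}=S(x^k),\qquad S(x):=\operatorname*{argmin}_{y\in C}\{\rho f(x,y)+\tfrac12\|y-x\|^2\},\tag{1}$$

where $\rho>0$. Mastroeni [3] studied it for $\tau$-strongly monotone bifunctions satisfying, with some $L_1,L_2>0$, the Lipschitz-type condition

$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2,\quad\forall x,y,z\in C.\tag{2}$$

Under these hypotheses, Muu and Quoc [4, Theorem 2.1] proved that, for $0<\rho\le1/(2L_2)$,

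$$\|x^{k+1}-x^*\|^2\le\alpha\|x^k-x^*\|^2,\qquad\alpha:=1-2\rho(\tau-L_1).\tag{3}$$

This is a contraction only if $L_1<\tau$. Duc, Muu and Quy [5] treated strongly pseudomonotone bifunctions with $L_2<\tau$, and obtained the factor $1/(1+2\rho(\tau-L_2))$ for $\rho\le1/(2L_1)$. Neither result applies when $\tau\le\min\{L_1,L_2\}$. We refer to [6] for a survey of the fixed point properties of $S$.

Other authors have strengthened (2). The conditions used by Hai [7], Hieu [8], and Vuong and Strodiot [9] imply, for some $L>0$, the product form

$$f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\,\|y-z\|,\quad\forall x,y,z\in C.\tag{4}$$

Under (4), either constant in (2) can be made arbitrarily small at the expense of the other. The factor $1/(1+2\rho\tau-\rho^2L^2)$ is known in this setting [9], and goes back to Khanh and Vuong [10] for variational inequalities. Remark 5.7 of [8] suggests that convergence results also hold under (2) for suitable parameters, without specifying them. For a variational inequality with a $\tau$-strongly monotone, $L$-Lipschitz operator, the classical factor is $1-2\rho\tau+\rho^2L^2$ (see [11]).

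Linear rates under (2) alone are available for modified schemes, such as extragradient and golden ratio methods [12–14]. The stepsizes guaranteed in [13, 14] are of order $1/\max\{L_1,L_2\}$.

In this paper, we keep both the algorithm (1) and the condition (2). We first prove linear convergence, for an explicit range of $\rho$, with no restriction on $\tau,L_1,L_2$. This covers problems for which (4) fails and both constants in (2) necessarily exceed $\tau$. We then find the smallest constant that can replace $\alpha$ in (3) in two cases:

- $\tau\le\min\{L_1,L_2\}$ and $\rho<\tau/(2L_1L_2)$;
- $L_1<\tau$, $L_1\le L_2$, $\tau^2\le2L_1L_2$ and $\rho<1/(2L_2)$.

In both cases this constant is strictly larger than the one for variational inequalities with Lipschitz constant $2\sqrt{L_1L_2}$. The extremal problems therefore need a different construction, which we carry out on a triangle in the plane.

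Section 2 contains the convergence estimates. Their sharpness is the subject of Sect. 3. In Sect. 4, we apply the results to the extragradient and proximal point methods.

## 2 Linear Convergence for Arbitrary Lipschitz Constants

We begin by fixing the class of problems.

**Definition 2.1** The bifunction $f$ is strongly monotone on $C$ with modulus $\tau>0$ if $f(x,y)+f(y,x)\le-\tau\|x-y\|^2$ for all $x,y\in C$. It is strongly pseudomonotone with modulus $\tau$ if $f(x,y)\ge0$ implies $f(y,x)\le-\tau\|x-y\|^2$.

**Assumption A** All the functions $f(x,\cdot)$, $x\in C$, are closed, convex and subdifferentiable on $C$.

We write $f\in\mathcal F(\tau,L_1,L_2)$ if $f$ satisfies Assumption A and (2), is strongly monotone with modulus $\tau$, and (P) has a solution $x^*$. This is the setting of [4]. For such $f$ we have $f(x,x)=0$ and

$$f(y,x^*)\le-\tau\|y-x^*\|^2,\quad\forall y\in C,\tag{5}$$

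so $x^*$ is unique. By the optimality condition for (1), a point $y\in C$ equals $S(x)$ if and only if

$$\rho[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle,\quad\forall z\in C.\tag{6}$$

We use the notation

$$L:=2\sqrt{L_1L_2},\quad L_0:=\min\{L_1,L_2\},\quad L_3:=L_1+L_2-\tau,\quad c:=L_0+\sqrt{L_0L_3}.$$

Taking $z=x$ in (2) shows that $L_3\ge0$.

Our first lemma compares $f$ with a line integral.

**Lemma 2.1** *Let $f\in\mathcal F(\tau,L_1,L_2)$. There is a function $I:C\times C\to\mathbb R$ such that $I(u,v)=I(u,w)+I(w,v)$ whenever $w\in[u,v]$, and*

$$-c\|u-v\|^2\le f(u,v)-I(u,v)\le(c-\tau)\|u-v\|^2,\quad\forall u,v\in C.\tag{7}$$

*Moreover, $\tau\le2c$ and $\tau\le L$.*

*Proof* For each $p\in C$, choose a subgradient $G(p)$ of $f(p,\cdot)$ at $p$. By monotonicity,

$$\langle G(p),q-p\rangle\le f(p,q)\le-f(q,p)\le\langle G(q),q-p\rangle.\tag{8}$$

Hence the integrand in

$$I(u,v):=\int_0^1\langle G(u+t(v-u)),v-u\rangle\,dt$$

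is finite and nondecreasing. Thus $I$ is well defined, antisymmetric and additive along segments. For a partition $u=p_0,\dots,p_m=v$ of $[u,v]$, (8) places $\sum_jf(p_{j-1},p_j)$ between the left and right Riemann sums. This sum therefore tends to $I(u,v)$ as the mesh tends to zero.

Fix $\theta\in(0,1)$. If $L_0=L_2$, put $w=u+\theta(v-u)$ and apply (2) to $(w,u,v)$. Otherwise, put $w=v+\theta(u-v)$ and apply (2) to $(u,v,w)$. In either case, strong monotonicity gives

$$f(u,w)+f(w,v)\le f(u,v)+[L_0+(L_3-L_0)\theta^2]\|u-v\|^2.$$

The bracket equals $2\theta(1-\theta)c_\theta$, where

$$c_\theta:=L_0+\frac12\Big(\frac{L_3\theta}{1-\theta}+\frac{L_0(1-\theta)}{\theta}\Big).$$

So $\tilde f(u,v):=f(u,v)+c_\theta\|u-v\|^2$ satisfies $\tilde f(u,w)+\tilde f(w,v)\le\tilde f(u,v)$.

Subdividing every piece repeatedly in the same way, we obtain partitions with mesh tending to zero and $\sum_jf(p_{j-1},p_j)\le\tilde f(u,v)$. Thus $I\le\tilde f$. Since $\inf_\theta c_\theta=c$, the left inequality in (7) follows. The right one follows from the left one for $(v,u)$ and strong monotonicity.

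With $u\ne v$, (7) gives $\tau\le2c$. If $\tau\le2L_0$, then $\tau\le L$. Otherwise $(\tau-2L_0)^2\le4L_0L_3$, which is the inequality $\tau^2\le4L_1L_2$. □

The next lemma shows that, at a regularization step, $(L_1,L_2)$ can be replaced by $(L_1/s,sL_2)$. There is no error term if $s\le1$.

**Lemma 2.2** *Let $f\in\mathcal F(\tau,L_1,L_2)$, $x,z\in C$, $y=S(x)$, $s>0$ and $m:=\lceil s\rceil$. Then*

$$\frac1\rho\langle x-y,z-y\rangle\le f(y,z)+\frac{L_1}{s}\|x-y\|^2+sL_2\|y-z\|^2+E,\tag{9}$$

*where $E:=0$ if $s\le1$, and otherwise*

$$E:=(3c-\tau)\|x-y\|^2+\tfrac12(m-1)L_2\big(\|x-z\|^2-\|y-z\|^2\big).$$

*Proof* Put $d:=\|x-y\|$, $t:=s/m\in(0,1]$, $z_t:=y+t(z-y)$ and $w_j:=y+(j/m)(x-y)$. Summing (2) over the triples $(w_{j+1},w_j,z_t)$, $j=0,\dots,m-1$, we get

$$f(x,z_t)-f(x,y)\le f(y,z_t)+\Delta+\frac{L_1}{m}d^2+L_2\sum_{j=0}^{m-1}\|w_j-z_t\|^2,\tag{10}$$

where $\Delta:=\sum_{j=0}^{m-1}f(w_{j+1},w_j)-f(x,y)$.

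By (6), the left side is at least $(t/\rho)\langle x-y,z-y\rangle$. By convexity, $f(y,z_t)\le tf(y,z)$. For $j\le m-1$ we have $j/m\le t$, so

$$\|w_j-z_t\|^2=\Big\|\frac jm(x-y)+t(y-z)\Big\|^2\le t^2\|y-z\|^2+\frac{tj}{m}\big(\|x-z\|^2-\|y-z\|^2\big).$$

If $m=1$, then $\Delta=0$. If $m\ge2$, Lemma 2.1 gives $\Delta\le(c+(c-\tau)/m)d^2$. Since $t>(m-1)/m$ and $\tau\le2c$, it follows that

$$\frac\Delta t\le\Big(c+\frac{2c-\tau}{m-1}\Big)d^2\le(3c-\tau)d^2.$$

Inserting these bounds into (10) and dividing by $t$ yields (9). □

Testing optimality at an intermediate point such as $z_t$ is a standard device. Iusem and Lara [15] combine it with (2) for strongly quasiconvex bifunctions.

We can now state the convergence theorem.

**Theorem 2.1** *Let $f\in\mathcal F(\tau,L_1,L_2)$, let $\{x^k\}$ be generated by* (1) *from any $x^0\in C$, and let $k\ge0$.*

(i) *If $0<\rho\le1/(2L_1)$, then*

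$$(1+2\rho\tau-\rho^2L^2)\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2.\tag{11}$$

(ii) *If $0<\rho<1/(2L_2)$, then $\alpha=1-2\rho(\tau-L_1)$ is positive and*

$$\|x^{k+1}-x^*\|^2\le\frac{\alpha^2}{\alpha+2\rho L_1(1-2\rho L_2)}\|x^k-x^*\|^2.\tag{12}$$

*This factor is strictly smaller than $\alpha$.*

(iii) *If $0<\rho<2\tau/(L+3\tau)^2$, then $\{x^k\}$ converges linearly, with*

$$\big(1+2\rho\tau-\rho^2(L+3\tau)^2\big)\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2.\tag{13}$$

*Proof* After a translation, $x^*=0$. Write $x:=x^k$, $y:=x^{k+1}$ and

$$d:=\|x-y\|,\qquad p:=\langle x-y,y\rangle,\qquad X:=\|x\|^2-\|y\|^2=2p+d^2.$$

Lemma 2.2 with $z=0$, together with (5), gives for every $s>0$

$$X\ge2\rho(\tau-sL_2)\|y\|^2+(1-2\rho L_1/s)d^2-2\rho E.\tag{14}$$

(i) Take $s=2\rho L_1\le1$. Then $E=0$, and (14) is (11).

(ii) We have $\alpha=1-2\rho L_2+2\rho L_3>2\rho L_3\ge0$. Hence $\hat\rho:=\rho/\alpha$ satisfies $2\hat\rho L_3<1$.

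Let $t\in(0,1)$ and $z:=(1-t)y\in C$. From $0=f(z,z)\le(1-t)f(z,y)+tf(z,0)$ and (5), we get $f(z,y)\ge\tau t(1-t)\|y\|^2$. Using in turn (6), strong monotonicity, and (2) for $(z,x,y)$, we obtain

$$\begin{aligned}-tp/\rho&\le f(x,z)-f(x,y)\\&\le-\tau\|x-z\|^2-f(z,x)-f(x,y)\\&\le(L_1-\tau)\|x-z\|^2+L_2d^2-\tau t(1-t)\|y\|^2.\end{aligned}$$

Since $\|x-z\|^2=d^2+2tp+t^2\|y\|^2$, this reads

$$p/\hat\rho\ge(\tau-tL_1)\|y\|^2-(L_3/t)d^2.$$

Take $t=2\hat\rho L_3$ if $L_3>0$, and let $t\to0$ if $L_3=0$. In both cases,

$$\|x\|^2\ge(1+2\hat\rho\tau-4\hat\rho^2L_1L_3)\|y\|^2.$$

The identities $\alpha+2\rho\tau=1+2\rho L_1$ and $2\rho L_3=\alpha-1+2\rho L_2$ give

$$1+2\hat\rho\tau-4\hat\rho^2L_1L_3=\frac{\alpha+2\rho L_1(1-2\rho L_2)}{\alpha^2},\tag{15}$$

and (12) follows.

(iii) Put $\Lambda:=L+3\tau$ and $a:=2\rho\tau-\rho^2\Lambda^2$, so that $0<a\le\tau^2/L^2$. If $\tau\le L_2$, then $\rho<2\tau/L^2\le1/(2L_1)$, and (13) follows from (i).

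Suppose that $\tau>L_2$. Then $L_3<L_1$, so $c\le\tau+L/2$ and

$$1-2\rho(3c-\tau)\ge1-\frac{8\tau^2+6\tau L}{\Lambda^2}=\frac{L^2+\tau^2}{\Lambda^2}.$$

Choose $s:=2\rho L_1\Lambda^2/(L^2+\tau^2)$, and put $m:=\lceil s\rceil$, $\mu:=2\rho sL_2$. Whether or not $s>1$, we have $E\le(3c-\tau)d^2+\frac12(m-1)L_2X$. After this bound is inserted into (14), the coefficient of $d^2$ is nonnegative. Hence

$$\big(1+\rho(m-1)L_2\big)X\ge(2\rho\tau-\mu)\|y\|^2.$$

Since $\rho^2\Lambda^2=\mu(1+\tau^2/L^2)$, we have $2\rho\tau-\mu=a+\mu\tau^2/L^2\ge a(1+\mu)$. Also $0\le\rho(m-1)L_2\le\mu$. Therefore $X\ge a\|y\|^2$, which is (13). □

**Corollary 2.1** *Let $f\in\mathcal F(\tau,L_1,L_2)$ and $\kappa:=L/\tau$.*

(i) *If $\tau\le L_2$, then* (1) *converges linearly for every $0<\rho<\tau/(2L_1L_2)$.*

(ii) *For arbitrary constants, the choice $\rho=\tau/(L+3\tau)^2$ gives*

$$\|x^{k+1}-x^*\|\le r\|x^k-x^*\|,\qquad r:=\big(1+(\kappa+3)^{-2}\big)^{-1/2}.$$

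*Thus, for $0<\varepsilon<\|x^0-x^*\|$, we have $\|x^k-x^*\|\le\varepsilon$ as soon as*

$$k\ge2\big(1+(\kappa+3)^2\big)\ln(\|x^0-x^*\|/\varepsilon).\tag{16}$$

*Proof* For (i), note that $\tau/(2L_1L_2)=2\tau/L^2\le1/(2L_1)$ and use (11). For (ii), use (13) and $\ln(1+1/t)\ge1/(1+t)$ for $t>0$. □

Consequently, Algorithm A1 of [4] can be run for all constants in the following form.

**Algorithm A1** (Arbitrary Lipschitz Constants)

*Initialization.* Fix $\varepsilon>0$ and $x^0\in C$, and take $\rho,r$ from Corollary 2.1(ii).

*Iteration $k$, $k=0,1,\dots$*

*Step 1.* Set $x^{k+1}:=S(x^k)$.

*Step 2.* Stop if $\|x^{k+1}-x^k\|\le\varepsilon(1-r)/r$. If not, pass to iteration $k+1$.

At termination, $\|x^{k+1}-x^*\|\le\frac r{1-r}\|x^{k+1}-x^k\|\le\varepsilon$.

*Remark 2.1* The proof of (11) uses only the case $m=1$ of Lemma 2.2, so monotonicity enters only through $f(x,x)=0$ and (5). Hence (11) also holds for strongly pseudomonotone bifunctions. It improves the factor of [5] whenever $\rho<1/(2L_1)$.

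*Remark 2.2* The gain can be arbitrarily large even where the earlier results apply. Let $\tau=1$ and $\{L_1,L_2\}=\{1/N,N\}$. The best factors supplied by [4, 5] tend to $1$ as $N\to\infty$, whereas $r^2=25/26$ for every $N$.

The following example shows that Theorem 2.1 cannot be reduced to the results of [4, 5], or to (4), by a better choice of constants.

*Example 2.1* Let $C=\mathbb R$, $\varphi(v):=v^4+4v^2$, $b(u,v):=\sin(u^2-v^2)\sin^2(u-v)$, and

$$f(u,v):=\varphi(v)-\varphi(u)-\tfrac12(u-v)^2+b(u,v).$$

Since $|\partial_v^2b|\le6+6v^2$, each $f(u,\cdot)$ is convex. We have $f(u,v)+f(v,u)=-(u-v)^2$, so $\tau=1$, and the solution is $x^*=0$. The modulus of strong pseudomonotonicity is no larger, because the coercive function $f(1,\cdot)$ has nonzero derivative at $1$ and hence a second zero.

Put

$$D:=f(u,w)-f(u,v)-f(v,w)=(u-v)(w-v)+b(u,w)-b(u,v)-b(v,w).$$

As $|b(u,v)|\le(u-v)^2$, condition (2) holds with $L_1=L_2=7/2$. So (11) gives the factor $49/50$ at $\rho=1/49$.

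Now let $v\to+\infty$ through values with $u=v+1$ and $\sin(u^2-v^2)=-1$, and take $w=\sqrt{v^2-\pi}$. Then $w-v\to0$ and $D\to2\sin^21>1$. Thus (4) fails for every constant, and (2) forces $L_1>1$. Taking instead $w=v+1$, $\sin(v^2-w^2)=-1$ and $u=\sqrt{v^2+\pi}$ shows that (2) also forces $L_2>1$.

## 3 Sharpness of the Estimates

In this section, we identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. By Lemma 2.1, only constants with $\tau\le L$ can occur. Put

$$\sigma:=\sqrt{L^2-\tau^2},\qquad B:=\tau-i\sigma.$$

We first record what the classical rotation example gives.

**Proposition 3.1** *The bifunction $f(u,v)=\langle Bu,v-u\rangle$ on $C=\mathbb C$ belongs to $\mathcal F(\tau,L_1,L_2)$, with $x^*=0$. If $x^0\ne0$, then* (1) *does not converge to $x^*$ for any $\rho\ge\tau/(2L_1L_2)$. Even if $\rho$ varies from step to step, $|x^k|\le\varepsilon$ requires $k\ge2(\kappa^2-1)\ln(|x^0|/\varepsilon)$.*

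*Proof* We have $f(u,v)+f(v,u)=-\tau|u-v|^2$ and

$$f(u,w)-f(u,v)-f(v,w)=\langle B(u-v),w-v\rangle.$$

Since $|B|=L$, (2) holds. Moreover, $S(x)=(1-\rho B)x$ and

$$|1-\rho B|^2=1-2\rho\tau+\rho^2L^2\ge1-\kappa^{-2}.$$

Both claims follow, since $-\ln(1-\kappa^{-2})\le1/(\kappa^2-1)$ for $\kappa>1$. □

Thus the range of $\rho$ in Corollary 2.1(i) is exact. The range in Theorem 2.1(iii) and the coefficient in (16) are exact up to a factor $1+O(1/\kappa)$, uniformly in $L_1/L_2$.

This example does not attain (11) or (12) in the ranges considered below. The next theorem shows that other bifunctions do.

**Theorem 3.1** *Suppose that one of the following holds:*

(a) *$\tau\le\min\{L_1,L_2\}$ and $0<\rho<\tau/(2L_1L_2)$;*

(b) *$L_1<\tau$, $L_1\le L_2$, $\tau^2\le2L_1L_2$ and $0<\rho<1/(2L_2)$.*

*Then there are a triangle $C\subset\mathbb R^2$, a bifunction $f\in\mathcal F(\tau,L_1,L_2)$ on $C$, and a point $x^0\in C\setminus\{x^*\}$ such that, for $k=0$, equality holds in* (11) *in case* (a), *and in* (12) *in case* (b).

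The proof perturbs the rotation example on a triangle. We first describe how much room that example leaves in (2).

In both cases $\tau<L$, so $\sigma>0$ and $L_3>0$. Put $(\nu_1,\nu_2,\nu_3):=(L_2,L_1,L_3)$ and

$$P_1:=-\tau+i\sigma,\qquad P_2:=\tau-2L_1+i\sigma,\qquad P_3:=\tau-2L_2+i\sigma.$$

Then $|P_1|^2=4L_1L_2$, $|P_2|^2=4L_1L_3$ and $|P_3|^2=4L_2L_3$. Write $\arg P_j=\pi-\theta_j$ with $\theta_j\in(0,\pi)$. By the law of cosines, $\theta_1,\theta_2,\theta_3$ are the angles of a triangle, opposite to sides of lengths $\sqrt{L_3},\sqrt{L_2},\sqrt{L_1}$, respectively. With indices taken modulo 3,

$$P_j=\sigma(i-\cot\theta_j),\qquad2\nu_j+P_j=-\overline{P_{j-1}}=|P_{j-1}|e^{i\theta_{j-1}}.\tag{17}$$

Define

$$K(u,v,w):=L_1|u-v|^2+L_2|w-v|^2-\langle B(u-v),w-v\rangle,$$

$$K_j(p,b,a):=\frac1{4\nu_j}\big|2\nu_j(a-b)-P_j(b-p)\big|^2.$$

Expanding in the variables $b-p$ and $a-b$ gives

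$$K(p,b,a)=K_1(p,b,a),\quad K(a,p,b)=K_2(p,b,a),\quad K(b,a,p)=K_3(p,b,a).\tag{18}$$

Let $\theta_J$ be a largest of the three angles, let $\theta'\le\theta''$ be the other two, and put $R:=|P_J|$.

**Lemma 3.1** *Let $\theta''-\theta'<\psi<\theta''+\theta'$ and $\ell>0$. Put*

$$\omega:=e^{i\psi},\qquad n:=R\omega-P_J,\qquad C:=\operatorname{conv}\{0,1,1+\ell\omega\}.$$

*Let $\lambda$ be the real-linear functional with $\lambda(1)=1$ and $\lambda(\omega)=0$, and let*

$$h(v):=\max\{\langle n,v-1\rangle,0\},\qquad\chi(v):=\max\{1-\lambda(v)/\eta,0\}.$$

*If $\eta\in(0,1)$ is small enough, then $\chi h=0$ on $C$, and the bifunction*

$$g(u,v):=\langle Bu,v-u\rangle+\chi(u)h(v)-h(u)\chi(v)$$

*satisfies* (2) *on $C$.*

*Proof* Put $\gamma:=(\theta'+\theta''-\psi)/2\in(0,\theta')$. Then $\arg P_J=\psi+2\gamma$, so

$$n=2R\sin\gamma\;e^{i(\psi+\gamma-\pi/2)},\qquad\operatorname{Re}n=|n|\sin(\theta_J+\gamma)>0.\tag{19}$$

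We first show that, for $j=1,2,3$,

$$Q_j(b):=4\nu_j\langle n,b-1\rangle+2\langle n,P_jb\rangle+|n|^2\le0,\quad\forall b\in C.\tag{20}$$

The function $Q_j$ is affine, and $C\subset[0,1]+\mathbb R_+\omega$. So it suffices to check the points $1$ and $0$ and the slope along $\omega$.

At $b=1$, the equality $|n+P_J|=|P_J|$ gives $|n|^2=-2\langle n,P_J\rangle$. Hence, by (17),

$$Q_j(1)=2\langle n,P_j-P_J\rangle=2\sigma(\cot\theta_J-\cot\theta_j)\operatorname{Re}n\le0.$$

At $b=0$, let $s'\le s''$ be the lengths of the sides opposite to $\theta',\theta''$. Then $R=2s's''$ and $(s')^2=\min_j\nu_j$. The quotient $\sin\gamma/\sin(\theta_J+\gamma)$ increases with $\gamma$ on $(0,\theta']$. By (19) and the law of sines,

$$\frac{|n|^2}{\operatorname{Re}n}=\frac{2R\sin\gamma}{\sin(\theta_J+\gamma)}\le\frac{2R\sin\theta'}{\sin\theta''}=4(s')^2\le4\nu_j.$$

This says that $Q_j(0)\le0$.

By (17) and (19), the slope of $Q_j$ along $\omega$ is

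$$2\langle n,(2\nu_j+P_j)\omega\rangle=2|n|\,|P_{j-1}|\sin(\gamma-\theta_{j-1})\le0.$$

This proves (20).

Next, choose $\eta$ so small that

$$(1+\ell)\eta|n|\le\operatorname{Re}n,\qquad2(1+\ell)\eta\max_j|P_j|\le|n|.$$

Let $p\in C$ with $\xi:=\chi(p)>0$. Then $|p|\le(1+\ell)\lambda(p)=(1+\ell)\eta(1-\xi)$. The first condition on $\eta$ gives $h(p)=0$, so $\chi h=0$ on $C$. The second gives $2|P_j|\,|p|\le(1-\xi)|n|$.

Let $a,b\in C$. Apply $|q|^2\ge2\xi\langle n,q\rangle-\xi^2|n|^2$ to $q=2\nu_j(a-b)-P_j(b-p)$. Together with (20), this yields

$$\begin{aligned}4\nu_jK_j(p,b,a)&\ge\xi\big[4\nu_j\langle n,a-1\rangle-Q_j(b)+2\langle n,P_jp\rangle+(1-\xi)|n|^2\big]\\&\ge4\nu_j\xi\langle n,a-1\rangle.\end{aligned}$$

Since also $K_j\ge0$, we conclude that

$$\chi(p)h(a)\le K_j(p,b,a),\quad\forall p,b,a\in C,\quad j=1,2,3.\tag{21}$$

Finally, let $u,v,w\in C$. Dropping three nonpositive terms, we have

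$$g(u,w)-g(u,v)-g(v,w)\le\langle B(u-v),w-v\rangle+\chi(u)h(w)+\chi(v)h(u)+\chi(w)h(v).$$

Because $\chi h=0$, at most one of the last three products is nonzero. By (18) and (21), each of them is at most $K(u,v,w)$. Hence the right side is at most $L_1|u-v|^2+L_2|w-v|^2$. □

*Proof of Theorem 3.1* In case (a), $L_3\ge\max\{L_1,L_2\}$, and we take $J=1$, $\hat\rho:=\rho$. In case (b), $L_2\ge\max\{L_1,L_3\}$, and we take $J=2$, $\hat\rho:=\rho/\alpha$. In both cases,

$$1/\hat\rho=1/\rho-(B+P_J).\tag{22}$$

In view of (15), our task in both cases is to achieve

$$|x^0-x^*|^2=(1+2\hat\rho\tau-\hat\rho^2R^2)\,|x^1-x^*|^2>0.\tag{23}$$

We begin by checking that

$$R\cos(\theta''+\theta')<\tau-\hat\rho R^2<R\cos(\theta''-\theta').\tag{24}$$

The left member is $\operatorname{Re}P_J$. Thus the left inequality reads $\rho L^2<2\tau$ in case (a) and $2\hat\rho L_3<1$ in case (b), and both are true.

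For the right inequality, it is enough to show that $R\cos(\theta''-\theta')\ge\tau$. In case (a), the largest angle has cosine $\tau/L>0$, so all the angles are acute and

$$R\cos(\theta_2-\theta_3)-\tau=2R\cos\theta_2\cos\theta_3>0.$$

In case (b),

$$R\cos(\theta_1-\theta_3)=\frac{\langle P_1,P_3\rangle}{2L_2}=\tau+\frac{2L_1L_2-\tau^2}{L_2}\ge\tau.$$

By (24), we can apply Lemma 3.1 with $\psi$ and $\ell$ defined by

$$R\cos\psi=\tau-\hat\rho R^2,\qquad\ell:=1/(\hat\rho R).\tag{25}$$

Put $x^*:=1+\ell\omega$ and $N:=\max_Ch$. For a constant $T>0$ to be chosen, let

$$\varphi(v):=N\chi(v)-T\lambda(v)-\langle Bx^*,v\rangle,\qquad f(u,v):=g(u,v)+\varphi(v)-\varphi(u).$$

Explicitly,

$$f(u,v)=\langle B(u-x^*),v-u\rangle+\chi(u)h(v)+(N-h(u))\chi(v)-N\chi(u)-T\lambda(v-u).$$

For $u\in C$, this is a finite convex function of $v$ on the whole plane, so Assumption A holds. The terms in $\varphi$ cancel in (2), so $f$ satisfies (2). Also $f(u,v)+f(v,u)=-\tau|u-v|^2$. Since $\lambda(x^*)=1$, $\chi(x^*)=0$ and $\lambda\le1$ on $C$,

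$$f(x^*,v)=(N-h(x^*))\chi(v)+T(1-\lambda(v))\ge0,\quad\forall v\in C.$$

Thus $f\in\mathcal F(\tau,L_1,L_2)$, with solution $x^*$.

We claim that $S(0)=1$ when $T$ is large. We have $\chi(0)=1$ and $h(0)=h(1)=\chi(1)=0$. Hence, for $v\in C$,

$$f(0,v)-f(0,1)+\frac1\rho\langle1,v-1\rangle\ge Q(v):=\langle n-Bx^*+1/\rho,v-1\rangle+T(1-\lambda(v)).$$

The function $Q$ is affine, $Q(1)=0$, and $Q(0)\ge0$ for large $T$. By (22) and (25),

$$Q(x^*)=\ell\Big(R+\frac{\cos\psi}{\hat\rho}-\ell\tau\Big)=0.$$

So $Q\ge0$ on $C$, and the claim follows from (6).

Take $x^0=0$. Then $x^1=1$, $|x^1-x^*|=\ell$ and, by (25),

$$|x^0-x^*|^2=1+2\ell\cos\psi+\ell^2=\ell^2(1+2\hat\rho\tau-\hat\rho^2R^2).$$

This is (23), since $x^*\ne0$. □

Combining Theorems 2.1 and 3.1 with Proposition 3.1, we obtain the best parameter.

**Corollary 3.1** *If $\tau\le\min\{L_1,L_2\}$, then the worst-case value of $\|S(x)-x^*\|^2/\|x-x^*\|^2$ over $\mathcal F(\tau,L_1,L_2)$ is smallest exactly at $\rho=\tau/(4L_1L_2)$. Its value there is $4L_1L_2/(4L_1L_2+\tau^2)$.*

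*Remark 3.1* Put $a:=2\rho\tau-\rho^2L^2$ and $\delta:=2\rho L_1(1-2\rho L_2)$. The factor for $L$-Lipschitz variational inequalities is $1-a=\alpha-\delta$. The exact factors $1/(1+a)$ in case (a) and $\alpha^2/(\alpha+\delta)$ in case (b) are strictly larger. For instance, $\tau=L_1=L_2=1$ and $\rho=1/4$ give $4/5$, against $3/4$. At the endpoint $\rho=1/(2L_2)$ we have $\delta=0$, and the rotation example attains (3).

*Remark 3.2* Theorem 3.1 concerns a single step, as does (3). We do not claim that its factors are attained at every step of one trajectory. We also do not determine the exact factor for all constants, nor the exact range of admissible $\rho$ when $\tau>L_2$.

## 4 Application to the Extragradient and Proximal Point Methods

Lemma 2.2 is not tied to the choice $z=x^*$. We use it now to show that, on $\mathcal F(\tau,L_1,L_2)$, the extragradient method of [16] admits stepsizes of order $1/\sqrt{L_1L_2}$. It then needs $O(\kappa\ln(1/\varepsilon))$ iterations, however unequal $L_1$ and $L_2$ are.

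**Theorem 4.1** *Let $f\in\mathcal F(\tau,L_1,L_2)$, $x^0\in C$, $\rho:=1/(10L+2\tau)$, and*

$$y^k:=S(x^k),\qquad x^{k+1}:=\operatorname*{argmin}_{v\in C}\{\rho f(y^k,v)+\tfrac12\|v-x^k\|^2\}.$$

*Then*

$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac1{10\kappa+2}\Big)\|x^k-x^*\|^2,\quad\forall k\ge0.$$

*Proof* Write $x,y,z$ for $x^k,y^k,x^{k+1}$, and apply Lemma 2.2 with $s=\sqrt{L_1/L_2}$. We have $c\le(1+\sqrt2)L/2$, so $3c-\tau\le4L$. Moreover, $(m-1)L_2\le L/2$ and

$$\|x-z\|^2-\|y-z\|^2\le2\|x-y\|^2+\|y-z\|^2.$$

Therefore

$$\langle x-y,z-y\rangle\le\rho f(y,z)+5\rho L\|x-y\|^2+\rho L\|y-z\|^2.$$

The optimality of $z$ and (5) give

$$\langle x-z,x^*-z\rangle\le-\rho\tau\|y-x^*\|^2-\rho f(y,z).$$

Adding these two inequalities and expanding the inner products, we obtain

$$\|z-x^*\|^2\le\|x-x^*\|^2-2\rho\tau\|y-x^*\|^2-(1-10\rho L)\|x-y\|^2-(1-2\rho L)\|y-z\|^2.$$

Here $1-10\rho L=2\rho\tau$, and $2\|y-x^*\|^2+2\|x-y\|^2\ge\|x-x^*\|^2$. So the right side is at most $(1-\rho\tau)\|x-x^*\|^2$. □

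*Remark 4.1* Suppose that $f$ is only monotone and satisfies Assumption A and (2). The proximal point method solves subproblems with the bifunctions

$$f_k(x,y):=\beta f(x,y)+\langle x-x^k,y-x\rangle,\qquad\beta>0,$$

which we assume to be solvable, as they are in the setting of [4, Sect. 5]. The inner loop of Algorithm A4 in [4] requires $\beta L_1<1$. Theorem 2.1 removes this requirement.

Indeed, $f_k$ is strongly monotone with modulus $1$. Since

$$\langle x-y,z-y\rangle\le(L_1/L)\|x-y\|^2+(L_2/L)\|y-z\|^2,$$

it satisfies (2) with the constants $(\beta+1/L)L_1$ and $(\beta+1/L)L_2$. Twice their geometric mean is $\beta L+1$. By Corollary 2.1(ii), for every $\beta>0$, iteration (1) for $f_k$ with $\rho=(\beta L+4)^{-2}$ contracts the squared distance to the solution of the subproblem by the factor $1/(1+\rho)$.
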